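# A square-root law for incremental learning of logic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A program that is learned incrementally rests on predicates that were themselves learned only approximately. We study how fast the resulting errors must accumulate. The targets are hierarchical logic programs over regular background knowledge, with any number of predicates and clauses. Clauses have bounded size, boundedly many apply to any one atom, and a query makes polynomially many calls on average. The learner receives $h$ lessons of independent labelled atoms. Each lesson follows the frequencies with which the target calls these atoms, up to a factor $1\pm\beta$.

We give an improper PAC algorithm whose running time is polynomial in the usual parameters and in $(1-\beta^2)^{-h}$. Assuming local pseudorandom generators of polynomial stretch, polynomial-time learning is impossible once this quantity is superpolynomial. Up to logarithmic factors, the tolerable skew $\beta$ is therefore $1/\sqrt h$. If the lessons are mixed together, it drops to $1/h$ for learning to inverse-polynomial error, under the same assumption. Hence there are examples from which a program can be learned efficiently when they are sorted into lessons, but not when they are unsorted.

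## 1. Introduction

The inference of recursive logic programs from examples has been studied since Shapiro [18]. Efficient learning from random examples has been established mainly for very small programs, and Cohen [4, 5] showed that modest extensions are cryptographically hard. Krishna Rao [12] proposed to reach large programs in steps, with each learned predicate serving as background knowledge for the next. For instance, once `app` is known, one can learn

```
rev([ ], [ ]) ←
rev([X|Xs], app(Ys,[X])) ← rev(Xs, Ys)
```

and then go on to predicates that call `rev`.

The learnability theorem of [12] concerns one step, with exact background knowledge. After that step the knowledge is approximate. A correct clause may now appear wrong because a predicate it calls is wrong, and an incorrect clause may be preferred to it. To justify a long sequence of steps, one must know how errors propagate and how carefully the examples have to be chosen.

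A teacher would naturally illustrate each predicate on the inputs on which it will later be used, but cannot be expected to get the frequencies exactly right. Suppose they are right up to a factor $1\pm\beta$. We call $\beta$ the *skew*. A hypothesis that minimizes the error on such a lesson can be worse in actual use, by a factor $(1+\beta)/(1-\beta)$, than the best available one. Over $h$ lessons this gives the amplification bound $((1+\beta)/(1-\beta))^h$.

We show that the first-order term in $\beta$ can be eliminated, and that the second-order term is inherent. Our results concern hierarchical programs with clauses of bounded size, boundedly many applicable clauses per atom, and polynomially many calls per query on average. The lower bounds assume local pseudorandom generators, and $n$ is polynomially related to the size of the problem.

1. There is an incremental algorithm with amplification only $(1-\beta^2)^{-h}$ (Theorem 1). For $\beta=0.1$ and $h=100$ this is less than 3, whereas the bound above exceeds $10^8$.
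2. For $h\le n$ and $\beta\le 1/2$, polynomial-time learning is possible exactly when $\beta^2h=O(\log n)$ (Theorem 3 and Corollary 1).
3. If the lessons are pooled, learning remains possible for $\beta\le 1/(4h)$ (Theorem 2). Inverse-polynomial error is unattainable in polynomial time once $\beta h/\log n$ is unbounded (Theorem 4).
4. Repeated calls have to be counted. Lessons that follow the frequencies of a tabled execution do not suffice, even without skew (Theorem 5).

The algorithm passes real-valued confidences from one lesson to the next. The polynomial dependency property of [12] allows it to evaluate them efficiently, although it cannot tell which candidate clauses are correct.

### 1.1. Related works

Rivest and Sloan [16] learn Boolean circuits with one lesson per gate, using one input distribution for all lessons. Natarajan [14] studies learning to solve problems from exercises. Neither setting is the one considered here, where a recursive program passes new arguments to its subgoals and the lessons only approximate their distribution.

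Our way of summing errors over lessons is related to policy search by dynamic programming [2]. The fitting procedure is a form of boosting with exponential loss [17], with a stopping rule in the style of [19]. The passage from $\beta h$ to $\beta^2h$ has an analogue in the composition theorem for differential privacy [7]. The lower bounds draw on the method of Kearns and Valiant [10], on randomized permutation programs [3, 11], and on the use of local generators by Daniely and Vardi [6].

Section 2 recalls hierarchical programs and Section 3 defines lessons. Section 4 analyses a single lesson. Sections 5 and 6 prove the upper and lower bounds. Section 7 compares the results with earlier work, and Section 8 concludes.

## 2. Preliminaries

We recall the notions needed from [12]. A background knowledge $\mathscr B$ is a confluent and terminating constructor system. Each defined function is designated *increasing* (its value is at least as large as every argument) or *decreasing* (its value is no larger than some argument). We assume that the constructors include the list constructors and an unlimited supply of constants.

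The *dependent set* $D(t)$ of a ground constructor term $t$ is the least set containing $t$ that is closed under three operations: taking subterms, passing from a value of an increasing function to arguments producing it, and applying a decreasing function. The knowledge $\mathscr B$ is *regular* if $|D(t)|$ is polynomial in $|t|$ and these operations can be performed in polynomial time.

A definite clause is *hierarchical* if:

- defined symbols are not nested;
- increasing symbols occur only in the head, and decreasing symbols only in the body;
- every body argument is a constructor term occurring in the head, or a decreasing function applied to such terms.

Fix a regular $\mathscr B$ and constants $k\ge2$ and $l\ge8$. Predicates have arity at most $l$. From now on, *atom* means ground constructor atom.

**Definition 1.** A *short clause* is a hierarchical clause with at most $l$ symbol occurrences. An *instance* of it *at* an atom $a$ is the list of atoms obtained by unifying its head with $a$ modulo $\mathscr B$ and evaluating its body. The clause *applies* to $a$ if it has an instance at $a$. A *target* is a finite set of short clauses, of which at most $k$ apply to any one atom.

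There is no bound on the number of clauses or predicates, and mutual recursion is allowed. The learner is given a list of the symbols that may occur in the target. There are polynomially many short clauses over this list, and we call them *candidates*.

**Lemma 1** (cf. [12, Lemmas 2 and 4]). *Given an atom $a$ and the symbol list, one can compute in polynomial time a set $R(a)\ni a$ of atoms and all instances of candidates at members of $R(a)$. All atoms in these instances lie in $R(a)$.*

**Proof.** Let $t$ be the list of arguments of $a$. Let $R(a)$ consist of the atoms with a listed predicate and arguments in $D(t)$. The set $D(t)$ has polynomially many members, none larger than $t$, and is computed by iterating the closure operations.

If a head unifies with a member of $R(a)$, its constructor subterms take values in $D(t)$ by the first two closure rules. The body arguments then lie in $D(t)$ by the third. The unifiers are found by inverting the at most $l$ increasing symbols of the head. □

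## 3. Lessons

Targets are executed in the usual way. A call to $a$ tries the instances of target clauses at $a$, in a fixed order, until one succeeds. An instance is tried by calling its atoms from left to right until one fails. For a terminating call, $\mathrm{Ch}(a)$ denotes the list of calls it makes directly. Put $y(a)=1$ if the call succeeds and $y(a)=-1$ if it fails.

Let $\mathcal D$ be a distribution of atoms, called *queries*, on which the target terminates.

**Definition 2.** A *syllabus* with $h$ lessons is a function $\lambda(j,a)\in\{0,\dots,j-1\}$, defined for $1\le j\le h+1$ and computable by the learner in polynomial time. It numbers the calls of an execution. A query $a$ gets number $\lambda(h+1,a)$, and a call to $b$ made by a call numbered $j$ gets number $\lambda(j,b)$. We require that no call arising from $\mathcal D$ gets number 0.

The *call frequency* $\nu_j(a)$ is the expected number of calls to $a$ numbered $j$ in the execution of a random query.

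**Example 1.** The *depth syllabus* $\lambda(j,a)=j-1$ is available whenever the call trees have at most $h$ levels. Alternatively, suppose that each predicate calls only earlier predicates, and itself on arguments of smaller total size. Then $\lambda$ may order atoms by predicate and then by size, so that the predicates are taught one after another.

**Definition 3.** A distribution $\mu$ has *skew at most* $\beta<1$ with respect to a measure $\nu$ if, for some $\theta\ge0$,

$$(1-\beta)\nu(a)\le\theta\mu(a)\le(1+\beta)\nu(a)\quad\text{for all }a. \tag{1}$$

*Lesson* $j$ is a source of independent examples $\langle a,y(a)\rangle$, where $a$ is drawn from a distribution $\mu_j$ of skew at most $\beta_j$ with respect to $\nu_j$. If $\nu_j=0$, the lesson is arbitrary.

An example shows neither the clause used nor the calls made, and different examples are unrelated.

**Definition 4.** A problem has *size at most* $N$ if $N$ bounds the size of queries, the length of the symbol list, the number $h$, and the expected total number of calls per query. A learner is given $N,\varepsilon,\delta$. It *succeeds* if, with probability at least $1-\delta$, it outputs a classifier that disagrees with $y$ on a set of $\mathcal D$-probability at most $\varepsilon$. Every time bound on a learner also applies to evaluating its classifier.

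Summing (1) over $a$ shows that $\theta\le2N$ in every lesson.

## 4. Learning one lesson

Let $L\ge1$ be an integer and put $\sigma=2^{-L}$. A *score* is a function $f$ from atoms to $[-L,L]$. It predicts its sign, and its *loss* is

$$\ell_f(a)=e^{-y(a)f(a)}.$$

A wrong prediction has loss at least 1. We write $\langle\nu,\ell_f\rangle=\sum_a\nu(a)\ell_f(a)$.

Throughout this section, a score $b$ represents what has been learned so far. For a candidate $\gamma$, define

$$s_\gamma(a)=\max_{I\text{ an instance of }\gamma\text{ at }a}\ \min_{c\in I}b(c).$$

An empty minimum is $L$ and an empty maximum is $-L$. The target $P$ determines the score $g=\max_{\gamma\in P}s_\gamma$, which is unknown to the learner.

**Lemma 2.** *For every terminating call $a$,*

$$\ell_g(a)\le\sigma+\sum_{c\in\mathrm{Ch}(a)}\ell_b(c).$$

**Proof.** If $a$ succeeds, all atoms of the successful instance are successful members of $\mathrm{Ch}(a)$. Hence $g(a)=L$, or $g(a)\ge b(c)$ for some successful $c\in\mathrm{Ch}(a)$.

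If $a$ fails, every instance was tried and contains a failed member of $\mathrm{Ch}(a)$. Hence $g(a)=-L$, or $g(a)\le b(c)$ for some failed $c\in\mathrm{Ch}(a)$.

In both cases $\ell_g(a)$ is at most $e^{-L}\le\sigma$ or at most one term of the sum. □

**Definition 5.** The *features* are the constant 1 and the functions

$$\varphi_S=\min_{\gamma\in S}\frac{s_\gamma+L}{2L},$$

where $S$ is a nonempty set of at most $k$ candidates. Their number is denoted by $F$.

Features take values in $[0,1]$, and $F$ is polynomial in $N$.

**Lemma 3.** *The score $g$ is a linear combination of features, with coefficients whose absolute values sum to at most $2LF$.*

**Proof.** The inclusion–exclusion formula for a maximum gives

$$\frac{g+L}{2L}=\sum_{\emptyset\ne S\subseteq P}(-1)^{|S|+1}\min_{\gamma\in S}\frac{s_\gamma+L}{2L}.$$

If $|S|>k$, then at any atom some member of $S$ does not apply, so the corresponding term vanishes. □

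For a score $f$ and a function $\varphi$, put

$$c_f(\varphi)=\mathbb E_{a\sim\mu}\,[\,y(a)\ell_f(a)\varphi(a)\,].$$

The procedure **Fit**$(b,\mu)$ starts with $f=0$ and repeats the following steps.

1. Using fresh examples, estimate $c_f(\varphi)$ to within $\sigma$ for every feature, for $f/L$, and for the negatives of these functions.
2. If all estimates are below $4\sigma$, return $f$.
3. Otherwise choose a $\varphi$ whose estimate is at least $4\sigma$. Replace $f$ by $f+\sigma\varphi$, truncated to $[-L,L]$.

The procedure is stopped after at most $\sigma^{-2}$ updates.

**Lemma 4.** *With $\mathrm{poly}(F,2^L,\log(1/\delta))$ examples, and with probability at least $1-\delta$, Fit returns a score $f$ such that*

$$c_f(g-f)\le15\sigma LF. \tag{2}$$

**Proof.** The averaged quantities are bounded by $e^L\le\sigma^{-2}$. By Hoeffding's inequality, the stated number of examples makes all estimates accurate with probability at least $1-\delta$. Assume that they are.

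Let $\Psi=\mathbb E_\mu\ell_f$, which is initially 1. At an update, $c_f(\varphi)\ge3\sigma$ and $|\varphi|\le1$. Truncation raises the loss of an atom only when $yf$ has moved into $(L,L+\sigma]$, and then by at most $e^{-L}\sigma\le\sigma^2$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, as long as $\Psi\le1$ its new value is at most

$$\Psi-3\sigma^2+\sigma^2\Psi+\sigma^2\le\Psi-\sigma^2.$$

As $\Psi$ stays positive, Fit returns in step 2 after fewer than $\sigma^{-2}$ updates.

At that point $|c_f(\varphi)|\le5\sigma$ for every feature and for $f/L$. By Lemma 3, $c_f(g-f)\le5\sigma(2LF+L)\le15\sigma LF$. □

The next lemma is the source of the square. It transfers the stationarity condition (2) from $\mu$ to $\nu$. Transferring a comparison of two losses instead would cost a first-order factor.

**Lemma 5.** *Suppose that (1) holds with $\theta\le4N$, that $\nu$ has total mass at most $2N$, and that $f$ satisfies (2). Put $\xi=62\sigma LFN$. Then*

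$$(1-\beta^2)\,\langle\nu,\ell_f\rangle\le\sum_a\nu(a)\sum_{c\in\mathrm{Ch}(a)}\ell_b(c)+\xi.$$

**Proof.** For $r>0$, the function $x\mapsto e^{-x}+rx$ attains its minimum at $x=-\ln r$. Thus, for $|r-1|\le\beta$ and every real $x$,

$$e^{-x}+rx\ \ge\ r-r\ln r\ \ge\ r-r(r-1)\ =\ 1-(r-1)^2\ \ge\ 1-\beta^2.$$

For an atom $a$ with $\nu(a)>0$, take $r=\theta\mu(a)/\nu(a)$ and $x=y(a)(g(a)-f(a))$. Multiply by $\nu(a)\ell_f(a)$ and sum over $a$. Since $\ell_f(a)e^{-x}=\ell_g(a)$, this gives

$$(1-\beta^2)\langle\nu,\ell_f\rangle\le\langle\nu,\ell_g\rangle+\theta\,c_f(g-f).$$

Apply Lemma 2 to the first term and (2) to the second. The additive terms total at most $2N\sigma+60\sigma LFN\le\xi$. □

## 5. Polynomial-time learnability

**Theorem 1.** *Fix a regular $\mathscr B$ and constants $k,l$. There is a learner which, given a bound*

$$A\ \ge\ \prod_{j=1}^h\frac1{1-\beta_j^2},$$

*succeeds on every problem of size at most $N$ in time $\mathrm{poly}(N,A,1/\varepsilon,\log(1/\delta))$. It takes the lessons in order and never revises the result of an earlier lesson.*

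**Proof.** Choose the least $L$ for which $\xi\le\varepsilon/(hA)$. Then $2^L$ is polynomial in $N$, $A$ and $1/\varepsilon$.

Put $f_0=0$. For $j=1,\dots,h$, let

$$f_j=\mathrm{Fit}(b_j,\mu_j),\qquad\text{where } b_j(c)=f_{\lambda(j,c)}(c),$$

with confidence parameter $\delta/h$. On a query $a$, predict the sign of $f_{\lambda(h+1,a)}(a)$.

*Running time.* Each $f_j$ is stored as its sequence of updates. To evaluate it at $a$, tabulate $f_1,\dots,f_j$ in this order on $R(a)$. By Lemma 1 this takes polynomially many operations. The scores are rational, and each update multiplies a common denominator by at most $2L\cdot2^L$. All numbers therefore have polynomial length.

*Accuracy.* With probability at least $1-\delta$, condition (2) holds in every lesson. Assign the loss $\ell_{f_i}(a)$ to a call to $a$ numbered $i$, and regard the query as having a parent numbered $h+1$. For a random execution, define:

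- $\Phi_j$, the expected total loss of the calls numbered $j$;
- $K_j$, the expected total loss of the calls whose parent is numbered $j$;
- $Z_j$, the expected total loss of the calls numbered at most $j$ whose parent is numbered above $j$.

Then $Z_0=0$, and $Z_h$ is the expected loss of the query. Moreover,

$$K_j\le Z_{j-1},\qquad Z_j=Z_{j-1}-K_j+\Phi_j.$$

Lemma 5 gives $(1-\beta_j^2)\Phi_j\le K_j+\xi$. Consequently

$$Z_j\le\frac{Z_{j-1}+\xi}{1-\beta_j^2},$$

and $Z_h\le hA\xi\le\varepsilon$. The probability of a wrong prediction is at most $Z_h$. □

To measure what the division into lessons contributes, we also consider a learner who is denied it.

**Definition 6.** Take the depth syllabus and put $\nu=\sum_j\nu_j$. A *pool* of skew at most $\beta$ is a single source of independent labelled atoms, whose distribution $\mu$ satisfies (1) with respect to $\nu$.

**Remark 1.** A pool can be *sorted* by giving each example $a$ the tag $j$ with probability $\nu_j(a)/\nu(a)$. The part with tag $j$ is a measure of mass at most 1, and it satisfies (1) with respect to $\nu_j$ for the same $\theta\le2N$. Lemmas 4 and 5 hold unchanged for such measures, with examples carrying other tags contributing zero to the estimates. So Theorem 1 applies to a sorted pool, with $A=(1-\beta^2)^{-h}$.

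**Theorem 2.** *For the same targets, there is a learner that succeeds from any unsorted pool of skew at most $1/(4h)$, in time $\mathrm{poly}(N,1/\varepsilon,\log(1/\delta))$.*

**Proof.** Put $\alpha=1/(4h)$ and define

$$w_j=1-\alpha+\frac{2\alpha(h-j)}h,\qquad \nu'=\sum_{j=1}^hw_j\nu_j.$$

All $w_j$ lie in $[1-\alpha,1+\alpha]$. The ratio $\mu/\nu'$ therefore varies by a factor of at most

$$\left(\frac{1+\alpha}{1-\alpha}\right)^2\le\frac{1+2\alpha}{1-2\alpha}.$$

Hence $\mu$ has skew at most $2\alpha$ with respect to $\nu'$. The mass of $\nu'$ is at most $2N$, so the associated $\theta$ is at most $4N$. Also $w_{j-1}-w_j=8\alpha^2$ and $w_{j-1}\le5/4$, so $w_j\le(1-6\alpha^2)w_{j-1}$.

Let $f^0=0$, $f^{t+1}=\mathrm{Fit}(f^t,\mu)$, and $\Phi^t=\langle\nu',\ell_{f^t}\rangle$. The children of the calls numbered $j$ are exactly the calls numbered $j-1$. Lemma 5 thus gives

$$(1-4\alpha^2)\Phi^{t+1}\le(1-6\alpha^2)\Phi^t+\xi,$$

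and so $\Phi^{t+1}\le(1-2\alpha^2)\Phi^t+2\xi$. It follows that

$$\Phi^t\le2Ne^{-2\alpha^2t}+\xi/\alpha^2.$$

Take $t=O(h^2\log(2N/\varepsilon))$ rounds, each with confidence parameter $\delta/t$, and choose $L$ so that $\xi\le\alpha^2\varepsilon/4$. Then $\Phi^t\le\varepsilon/2$. Since $\nu_h=\mathcal D$ and $w_h\ge1/2$, the sign of $f^t$ has error at most $\varepsilon$. It is evaluated as in Theorem 1. □

## 6. Limits of learnability

We use the pseudorandomness of Goldreich's random local functions [8].

**Assumption G.** For every integer $s$ there are a constant $\kappa$ and a predicate $Q:\{0,1\}^\kappa\to\{0,1\}$ with the following property. Choose a uniform key $x\in\{0,1\}^n$ and $n^s$ independent uniform $\kappa$-tuples $e$ of distinct indices. Every probabilistic polynomial-time algorithm has advantage at most $n^{-s}$, for all large $n$, in distinguishing the pairs $(e,Q(x_e))$ from the same tuples paired with independent uniform bits.

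Local generators with inverse-polynomial advantage are studied in [1]. Only Theorem 4 needs this form. Theorems 3 and 5 need only the bound $1/3$ on the advantage, which is the assumption of [6].

In this section all problems use the depth syllabus and have size at most $N=n^5$. The parameters $h=h(n)\le n$ and $\beta=\beta(n)$, the latter rational, are computable in time polynomial in $n$. A learner is *efficient* if it runs in time $\mathrm{poly}(N,1/\varepsilon,1/\delta)$. It may consult the lessons in any order.

### 6.1. Programs that read hidden signs

Let $G=S_5$ and $\iota=(12)(34)$. Fix $\chi:G\to\{\pm1\}$ such that $\chi(\rho\iota)=-\chi(\rho)$ for all $\rho$.

Barrington [3] showed that, for every Boolean function and every 5-cycle, there is a product of elements of $G$, each selected by one input bit, which equals the cycle when the function is 1 and the identity otherwise. Write $\iota$ as a product of 5-cycles and concatenate the corresponding products for $Q$. This gives a constant $w$, indices $d_1,\dots,d_w\le\kappa$, and elements $\pi_{t,0},\pi_{t,1}\in G$ with

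$$\pi_{1,u_{d_1}}\cdots\pi_{w,u_{d_w}}=\iota^{Q(u)}\qquad\text{for all }u\in\{0,1\}^\kappa.$$

**Definition 7.** A *block encoding* $z\in\{\pm1\}$ under the key $x$ is a list of constants $\rho,e_{d_1},\dots,e_{d_w}$. Here $e$ is a fresh uniform tuple, and $\rho\in G$ is uniform subject to $\chi(\rho)=z(-1)^{Q(x_e)}$.

The following clauses read a block and add its sign to a counter $c$:

$$\begin{aligned}
p_{i,c}([\rho|X])&\leftarrow q_{i,c,0,\rho}(X),\\
q_{i,c,t-1,\rho}([v|X])&\leftarrow q_{i,c,t,\rho\pi_{t,x_v}}(X)\qquad(1\le t\le w,\ 1\le v\le n),\\
q_{i,c,w,\rho}(X)&\leftarrow p_{i-1,c+\chi(\rho)}(X).
\end{aligned}\tag{3}$$

The index $i$ is the *position* of the block, counted from the end of the list. The last index of $q$ is the *register*. Reading a block takes $w+2$ calls. The clauses are short and contain no defined symbols, and at most one applies to any atom.

**Lemma 6.**

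(a) *A block encoding $z$ can be generated from $z$ and a pair $(e,Q(x_e))$. If a fresh uniform bit replaces $Q(x_e)$, the block is independent of $z$.*

(b) *Suppose $z$ is uniform and independent of $x$ and of some side information. Then, after any fixed number of steps in a fresh block encoding $z$, the register is uniform and independent of $x$, $e$ and the side information.*

**Proof.** Part (a) follows from Definition 7. In (b), the initial register is uniform on $G$ given $x$, $e$ and the side information, because $\chi$ is balanced. Each later register is the initial one multiplied by an element determined by $x$ and $e$. □

### 6.2. Sorted lessons

**Theorem 3.** *Assume G. For every efficient learner there is a constant $C$ with the following property. For all large $n$ such that $\beta\le1-1/n$ and*

$$(1-\beta^2)^{-h}\ge n^C,$$

*the learner fails, with $\varepsilon=\delta=1/20$, on some problem with $h$ lessons of skew at most $\beta$.*

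**Proof.** Let the learner use at most $n^a$ examples, where $a\ge1$ is an integer. Take $Q$ from Assumption G with $s=a+2$. Put $C=6(a+1)(w+2)$ and $m=\lfloor(h-1)/(w+2)\rfloor$.

*The problem.* The target consists of the clauses (3) for $1\le i\le m$ and $|c|\le m-i$, together with the facts $p_{0,c}(X)\leftarrow$ for $0<c\le m$.

To draw a query, choose a uniform sign $\eta$. Choose $z_m,\dots,z_1$ independently, each equal to $\eta$ with probability $(1+\beta)/2$. Apply $p_{m,0}$ to the concatenation of blocks encoding these signs. The execution is a chain of at most $h$ calls, all of which succeed exactly when $\sum z_i>0$.

Lessons consisting of $p$-atoms follow the call frequencies exactly. A lesson consisting of $q$-atoms at position $i$ uses the same experiment, except that $z_i$ is uniform. This multiplies the probability of each outcome by $1/(1\pm\beta)$, so (1) holds with $\theta=1-\beta^2$. Empty lessons repeat a fixed false atom.

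*Labels almost always equal $\eta$.* Put $r=\sqrt{(1-\beta)/(1+\beta)}$. The expectation of $r^{\eta z_i}$ is $(1-\beta^2)^{1/2}$ for a biased sign and $(1-\beta^2)^{-1/2}$ for a uniform one. By Markov's inequality, in each of the experiments above,

$$\Pr\Big[\eta\sum_i z_i\le0\Big]\le(1-\beta^2)^{(m-2)/2}.$$

Since $1-\beta^2\ge1/n$, the hypothesis implies $h\ge C$. Therefore $m-2\ge h/(2(w+2))$, and the probability is at most $n^{-a-1}$. Labelling every example with its $\eta$ thus changes the learner's view by $o(1)$ in statistical distance.

*Simulation.* The examples so labelled can be generated from the pairs in Assumption G, without the key. The simulator chooses $\eta$ and the biased signs, and computes the counter from them. It generates all unread blocks by Lemma 6(a). For a partly read block, it chooses a fresh tuple and a uniform register. This is the correct distribution by Lemma 6(b), since the sign of that block is independent of $\eta$ and of the other signs.

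The simulator runs the learner, generates a fresh query, and accepts if the classifier predicts that query's $\eta$. It uses at most $(n^a+1)m\le n^s$ pairs.

If the learner succeeds for every key, genuine pairs are accepted with probability at least $0.9-o(1)$. With uniform bits, the query is independent of its $\eta$ by Lemma 6(a), so the acceptance probability is $1/2$. The advantage exceeds $1/3$, which is impossible for large $n$. □

**Corollary 1.** *Assume G, and let $h\le n$ and $\beta\le1-1/n$. The problems of size at most $n^5$ with $h$ lessons of skew at most $\beta$ have an efficient learner if and only if*

$$h\log\frac1{1-\beta^2}=O(\log n).$$

*For $\beta\le1/2$, this condition is $\beta^2h=O(\log n)$.*

**Proof.** If the condition holds, apply Theorem 1. Otherwise, for every $C$, the inequality in Theorem 3 holds for infinitely many $n$. □

### 6.3. Unsorted examples

In a pool, a step taken early in one execution can conceal the opposite step taken late in another. This allows much shorter executions to be hard.

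**Theorem 4.** *Assume G. For every efficient learner from unsorted pools there is a constant $C$ with the following property. For all large $n$ such that $\beta\le1/2$ and $\beta h\ge C\ln n$, the learner fails, with $\varepsilon=\delta=n^{-2}$, on some pool of skew at most $\beta$ whose call trees have at most $h$ levels.*

**Proof.** Let the learner use at most $n^a$ examples, and take $Q$ for $s=a+5$. Put

$$\alpha=\beta/2,\qquad H=\left\lfloor\frac{h-1}{4(w+2)}\right\rfloor,\qquad M=2n^3.$$

For sufficiently large $C$ we have $H\ge2$, $\alpha\ge3/n$ and $(1-\alpha)^{H-1}\le n^{-a-4}$.

*The problem.* Use the clauses (3) for $1\le i\le M$ and $|c|<H$, with an independent key for each position $i$. Add the facts $p_{i,H}(X)\leftarrow$ for $0\le i\le M$. The predicates $p_{i,-H}$ have no clauses.

To draw a query, choose a uniform sign $\eta$ and one of the following paths for $u=\eta c$.

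- With probability $\alpha/(1+\alpha)$, take the *direct path* $0,1,\dots,H$.
- Otherwise take a *detour*, which descends from $H-1$ to $-d$ and then climbs to $H$. Here $0\le d<H$, and $\Pr[d\ge j]=(1-\alpha)^j$ for $0\le j<H$.

Every path has fewer than $4H$ steps. Independently choose a starting position $I\in[4H,M]$, with

$$\Pr[I=i]\ \propto\ \Big(1+\frac\alpha{4H}\Big)^{-|i-n^3|}.$$

The query applies $p_{I,c}$, with the initial counter of the path, to $I$ blocks. The first blocks encode the successive changes of the counter, and the rest encode $+1$. There are at most $h$ calls, and each has truth value $\eta$. The problem has size at most $n^5$ for large $n$.

*The pool.* Divide the $q$-calls into classes according to $(i,c,t,\eta)$. Call a class *exceptional* if $u=1-H$ or $i\notin[4H,M-4H]$.

The expected numbers of upward and downward steps leaving $u$, multiplied by $1+\alpha$, are respectively

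$$\Pr[d\ge-u]+\alpha\,\mathbf 1[u\ge0]\qquad\text{and}\qquad\Pr[d\ge1-u].$$

For $1-H<u<H$, their ratio lies between 1 and $(1+\alpha)/(1-\alpha)$.

A step preceded by $\tau$ other steps occurs at position $i$ exactly when $I=i+\tau$. For $i\in[4H,M-4H]$, the probability of this event varies over $0\le\tau<4H$ by a factor of at most $e^\alpha$. So, in a non-exceptional class, the frequencies $U$ and $V$ of upward and downward steps differ by a factor of at most

$$e^\alpha\,\frac{1+\alpha}{1-\alpha}\le\frac{1+\alpha}{(1-\alpha)^2}\le\frac{1+\beta}{1-\beta}.$$

In each such class, give upward calls the weight $2V/(U+V)$ and downward calls the weight $2U/(U+V)$. Both weights lie in $[1-\beta,1+\beta]$. Give all other calls weight 1, and normalize. The resulting pool has skew at most $\beta$, and within each non-exceptional class the sign being read is uniform.

An execution contains an exceptional call only if $d=H-1$ or $I\notin[8H,M-4H]$. The first event has probability at most $n^{-a-4}$. The second has probability $e^{-\Omega(n)}$, since $\alpha/(4H)\ge n^{-2}$. There are at most $n$ calls per execution, and the normalizing constant is at least 1. Conditioning all examples on being non-exceptional therefore changes the learner's view by at most $2n^{-3}$. We impose this condition from now on.

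There are polynomially many choices of $\eta$, path, starting position and call. Their weights are computable and do not depend on the keys, so these choices can be sampled efficiently.

*Removing the keys.* For $0\le i\le M$, let $E_i$ be the experiment of training the learner and testing it on a fresh query, with two changes:

- complete blocks at positions at most $i$ use uniform bits in place of values of $Q$;
- $q$-examples at positions at most $i$ have a fresh uniform register.

If the learner succeeds for all keys, its probability of error in $E_0$ is at most $3n^{-2}$. In $E_M$, a query with the direct path has counter 0 and is independent of $\eta$. The probability of error there is at least $\alpha/(2(1+\alpha))\ge1/n$.

Consider a $q$-example at position $i$ in $E_{i-1}$. Its unread complete blocks are independent of the path, by Lemma 6(a). Its current sign is uniform given $(i,c,t,\eta)$. By Lemma 6(b), replacing its register by a fresh uniform one does not change the distribution of the labelled example.

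After this replacement, the $i$th key is used only to generate complete blocks at position $i$. A distinguisher can choose the other keys itself and generate those blocks from at most $n^a+1$ of its input pairs. It then runs $E_{i-1}$ on genuine pairs and $E_i$ on uniform bits.

Let it choose $i$ uniformly and report whether the prediction was wrong. For large $n$, its advantage is at least $1/(2nM)>n^{-s}$, contradicting G. □

**Example 2.** Let $h=n$ and $\beta=1/\lceil n^{3/4}\rceil$. Under Assumption G, the pools of Theorem 4 have no efficient learner. Once the same examples are sorted as in Remark 1, Theorem 1 applies with $A=1+o(1)$.

### 6.4. Tabled execution

By Lemma 1, a hierarchical program makes only polynomially many distinct calls, even when its call tree is exponentially large. It is tempting to count each of them once. Define the *tabled frequency* of $a$ in lesson $j$ as the probability that some call to $a$ is numbered $j$.

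**Theorem 5.** *Assume G. If Definitions 3 and 4 use tabled frequencies and count distinct calls, then no efficient learner exists, even for lessons of skew 0 and $\varepsilon=\delta=1/20$.*

**Proof.** Use the construction of Theorem 3 with $h=n$ and $\beta=1/3$. Make two copies $q^0,q^1$ of the $q$-predicates and their clauses. Replace the first constant $\rho$ of block $i$ by a single constant $\langle\tau,\tau',\rho\rangle$. Here $\tau$ is a uniform bit, and the bit $\tau'$ equals $\tau$ exactly when $z_i=\eta$. Replace the first clause of (3) by

$$\begin{aligned}
p_{i,c}([\langle\tau,\tau',\rho\rangle|X])&\leftarrow q^{\tau}_{i,c,0,\rho}(X),\ q^{\tau'}_{i,c,0,\rho}(X),\\
p_{i,c}([\langle\tau,\tau',\rho\rangle|X])&\leftarrow q^{\tau'}_{i,c,0,\rho}(X).
\end{aligned}$$

The two $q$-atoms have the same truth value, and both are called whether that value is true or false. They lead to the same next $p$-atom, so there are at most $2n$ distinct calls.

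Consider a $q$-lesson at position $i$. With probability $2/3$ we have $z_i=\eta$, and one uniformly chosen copy is called. With probability $1/3$ we have $z_i=-\eta$, and both copies are called. Each of the four combinations of $\eta z_i$ and a superscript therefore has tabled frequency $1/3$.

Thus the exact tabled lesson has uniform $z_i$ and an independent uniform superscript. The simulation in Theorem 3 applies, with the new bits of unread blocks generated from $\eta$ and their signs. In the test query these bits reveal only the products $\eta z_i$, which are jointly independent of $\eta$. The distinguishing advantage again exceeds $1/3$. □

## 7. Comparison with related works

Krishna Rao [12] learns programs with a constant total number of clauses, and that constant appears in the exponent of the running time. In Theorem 1 the exponent depends only on $\mathscr B$, the clause size, and the number of clauses applicable to one atom. The theorem also accounts for the errors of all earlier steps. In return, it needs examples of the auxiliary predicates, a condition on their distribution, and a bound on the constructor terms in clauses. Its output is an efficient classifier that need not be a program of the target class.

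The programs (3) are finite automata. Together with the automata-based hardness results of [5, 10], this indicates why some help beyond examples of the top predicate is needed. Shapiro [18] obtains such help through queries, as does the recent curriculum algorithm of Rajaraman et al. [15]. Chain-of-thought learning [9] observes whole computations, and the recursive models of Yang et al. [20] are trained on the contents of individual call frames. Our learner is passive and sees one atom and one truth value per example.

In the circuit model of Rivest and Sloan [16], every candidate gate reads earlier gates on inputs drawn from the distribution on which they were taught. Here an incorrect clause can call an earlier predicate on atoms that no lesson covers. Theorem 3 shows that, in this situation, covering all the calls of the correct program within a constant factor is not sufficient.

Policy search by dynamic programming [2] fits one decision rule per time step to a baseline distribution, and has a guarantee that degrades linearly with the variation distance from the desired distribution. The compounding of errors in such methods is examined in [13]. Theorem 1 exploits Boolean answers and polynomial dependency to obtain a second-order dependence on the mismatch, with arbitrarily small final error. Theorem 3 applies to all efficient learners, whatever their hypotheses.

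## 8. Concluding remarks

For the programs considered here, and under Assumption G, the quantity $(1-\beta^2)^{-h}$ determines whether $h$ lessons of skew $\beta$ permit polynomial-time learning. Sorting the examples into lessons raises the tolerable skew from about $1/h$ to about $1/\sqrt h$. This gives a computational reason for incremental presentation, in addition to the benefits of modularity discussed in [12].

Three questions remain open. Theorems 2 and 4 leave a logarithmic gap for pools. We do not know whether the bound on the number of applicable clauses can be dropped from Theorem 1. Finally, polynomial dependency is used only to evaluate scores, and we do not know whether the square-root law survives without it.
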